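# A Parametric Approach to the Sieve Likelihood Ratio Test for Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When event times are observed only through periodic examinations, the coefficients of the Cox model can be tested by a likelihood ratio in which the cumulative hazard is fitted by a monotone spline. Wu and Halabi (2026) proved that this statistic is asymptotically chi-square. Their argument depends on the convergence rate and asymptotic normality of the sieve estimator, on the regularity of a least favorable direction, and on Donsker classes. This paper gives a short, self-contained proof that takes none of these as input. The data may be assumed to come from the sieve itself, and the sieve is small enough for the classical proof of Wilks' theorem, by Taylor expansion and completing the square. The proof allows a range of sieve dimensions and needs no prior bound on the fitted hazard or the regression coefficients.

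## 1 Introduction

In many clinical studies a patient is examined only occasionally, so the time of an event can only be placed between two visits. Under the proportional hazards model (Cox, 1972), such interval-censored data admit no standard partial likelihood, and the baseline hazard must be estimated along with the regression coefficients. Huang and Wellner (1997) survey the nonparametric theory. Zhang et al. (2010) and Wang et al. (2016) fit the baseline by monotone splines and base inference on Wald statistics.

Wu and Halabi (2026) proposed a likelihood ratio test for the spline fit and derived its chi-square limit. They adapt the method of Murphy and van der Vaart (1997), which traps the statistic between two expansions along approximately least favorable submodels. This route starts from the convergence rate and the efficient asymptotic normality of the sieve estimator, for whose proofs they refer to earlier work. It also needs a least favorable direction with bounded derivative, and Donsker and Glivenko–Cantelli properties for classes of likelihood derivatives. A general theory of sieve likelihood ratios is given by Shen and Shi (2005).

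In this paper we replace that route by two observations. First, the number $q$ of knots is chosen to suit the hazard, but the likelihood involves only the cumulative hazard, which has one more derivative. The spline approximation error is therefore $o(n^{-1/2})$, and the sample is asymptotically indistinguishable from one drawn from a member of the sieve. Second, the smoothness assumption makes $q$ polynomially smaller than $n^{1/4}$, while the errors in the quadratic expansion of the log-likelihood are of order $q^2/\sqrt n$, up to a logarithm. Twice each maximized log-likelihood ratio is then a sum of squared orthonormal scores, and the two sums differ by one term per tested coefficient.

The techniques have precedents. Lee, Stoltenberg and Mykland (2025) develop the strategy of working under an approximating parametric law and transferring the conclusion back. Quadratic expansions in growing dimension appear in Portnoy (1988) and Spokoiny (2012), and Andresen and Spokoiny (2014) obtain Wilks expansions without a least favorable submodel. Comparing norms on spline spaces is familiar from Stone (1990). Our consistency argument is a one-level version of the bracketing of Wong and Shen (1995). It also uses the concavity found by Pratt (1981) and Burridge (1981), in the manner of Hjort and Pollard (1993). The contribution here is to combine these ideas into a complete elementary proof for this model. No theorem from these papers is invoked.

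Section 2 defines the statistic, Section 3 states the theorem, and Section 4 discusses its scope. The assumptions and all proofs are in the Supplementary Material.

## 2 Likelihood Ratio Statistics and Their Sieves

Let $T$ be an event time, $Z\in\mathbb R^K$ a covariate vector, and $U<V$ two examination times. The pair $(U,V)$ is independent of $Z$, and is conditionally independent of $T$ given $Z$. We observe independent copies $X_1,\dots,X_n$ of $X=(U,V,\Delta_1,\Delta_2,\Delta_3,Z)$, where the three indicators record which of $T\le U$, $U<T\le V$ and $T>V$ occurs.

For $\theta=(\beta,\Lambda)$, the Cox survival function is $S_\theta(t\mid z)=\exp\{-\Lambda(t)e^{\beta^\top z}\}$. The likelihood is $L(\theta)=\prod_i f_\theta(X_i)$, where

$$
f_\theta(x)=\{1-S_\theta(u\mid z)\}^{\delta_1}\{S_\theta(u\mid z)-S_\theta(v\mid z)\}^{\delta_2}S_\theta(v\mid z)^{\delta_3}.
\tag{1}
$$

The true parameter is $\theta_0=(\beta_0,\Lambda_0)$, with $\Lambda_0(t)=\int_0^t\lambda_0$.

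The examination times lie in an interval $[\tau_0,\tau_1]$. Deterministic knots divide it into $q=q_n$ cells $Q_1,\dots,Q_q$, whose lengths lie between two fixed positive multiples of $1/q$. Let $\mathcal S_n$ be the space of splines of fixed order $l$, that is, of degree less than $l$, with these simple knots.

Let $\mathcal B\subset\mathbb R^K$ have $\beta_0$ in its interior; $\mathcal B=\mathbb R^K$ is allowed. Let $\mathcal F_n\subset\mathcal S_n$ be a class of nonnegative nondecreasing splines. The statistic is

$$
lr(\beta_0)=2\log\frac{\sup_{\beta\in\mathcal B,\ \Lambda\in\mathcal F_n}L(\beta,\Lambda)}{\sup_{\Lambda\in\mathcal F_n}L(\beta_0,\Lambda)}.
\tag{2}
$$

When the suprema are attained, this is the ratio at the two sieve maximum likelihood estimators.

We require only one further property of the sieve: for some $\epsilon>0$ and all large $n$,

$$
\Lambda\in\mathcal S_n,\quad \sup_{[\tau_0,\tau_1]}|\Lambda-\Lambda_0|\le\epsilon/q
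\quad\Longrightarrow\quad \Lambda\in\mathcal F_n.
\tag{3}
$$

Lemma 3 verifies this for the following classes.

1. All nonnegative nondecreasing members of $\mathcal S_n$.
2. The I-spline cone $\{\alpha_0+\sum_j\alpha_jI_j^l:\alpha_j\ge0\}$ of Ramsay (1988), with a constant term because $\Lambda_0(\tau_0)>0$.
3. The members of either class with $\Lambda(\tau_0)\le M\tau_0$ and $\Lambda'\le M$, where $M=2\max_{[0,\tau_1]}\lambda_0$.

The proof of Wu and Halabi (2026) concerns the third class.

## 3 Asymptotic distribution of the likelihood ratio statistic

Conditions C1–C4 are listed in the Supplementary Material. In C1, the hazard has $p$ derivatives, the last of which is Hölder continuous with exponent $r$, and $p+r>3/2$.

**Theorem 1.** *Assume C1–C4 and (3). Let $l\ge p+2$ and $q\asymp n^\nu$, where*

$$
\frac1{2(p+r+1)}<\nu<\frac14.
\tag{4}
$$

*Then, under $H_0:\beta=\beta_0$, the statistic $lr(\beta_0)$ converges in distribution to $\chi^2_K$.*

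Wu and Halabi take $\nu=1/\{2(p+r)+1\}$. This value satisfies (4) precisely when $p+r>3/2$, so Theorem 1 contains their Theorem 1. The hypotheses are compared in detail after C1–C4.

The proof does not differentiate the likelihood at a constrained maximizer. It bounds each supremum in (2) from above by completing a square, and from below by evaluating the likelihood at the maximizer of that quadratic. The shape constraints therefore need to be checked only at one explicit linear statistic.

## 4 Concluding Remarks

The proof also covers local tests. Let $\mathcal N\subset\mathbb R^K$ be a linear subspace of codimension $k$, and maximize the denominator of (2) over $\beta\in\mathcal B\cap(\beta_0+\mathcal N)$ as well. In Step 2 below, choose the basis so that all but its first $k$ members span $\mathcal N\times\mathcal S_n$. The remaining steps are unchanged and give the limit $\chi^2_k$.

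For cubic splines and a hazard with Lipschitz second derivative, (4) permits $1/8<\nu<1/4$. The numerical work of Wu and Halabi uses $\nu=1/3$ and knots at empirical quantiles. That choice is covered by neither their proof nor ours.

## Supplementary Material

### Technical assumptions

**C1.** On $[0,\tau_1]$, the hazard $\lambda_0$ is bounded away from zero and has a $p$th derivative that is Hölder continuous with exponent $r>0$, where $p+r>3/2$.

**C2.** For some $\tau_0,\eta>0$, the support of $(U,V)$ is the triangle $\{\tau_0\le u,\ u+\eta\le v\le\tau_1\}$, on which its density is bounded above and away from zero. The supports of $U$ and $V$ together make up $[\tau_0,\tau_1]$.

**C3.** $Z$ is bounded.

**C4.** $\operatorname{Var}(Z)$ is nonsingular.

C1 and C3 are the conditions of Wu and Halabi. The other hypotheses compare with theirs as follows.

- In C2 we drop their smoothness requirement. The last clause, which is their description of $[\tau_0,\tau_1]$, amounts to $2\eta\le\tau_1-\tau_0$. Their Lemma 1 uses a positive lower bound on the sum of the marginal densities, which requires strict inequality. We allow equality.
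- Their C4, as printed, bounds $\operatorname{Var}(Z)$ from above. It thus admits $Z=0$, for which $lr\equiv0$, so some nondegeneracy must be intended. Their proof inverts the efficient information, and this implies our C4: if $a^\top Z$ is constant, moving $\beta$ along $a$ is the same as rescaling $\Lambda$.
- They leave $l$ unspecified, but their Lemma 1 approximates $\lambda_0$ by splines of order $l-1$ with error $O(q^{-(p+r)})$. The hypothesis of Jackson's theorem for that approximation is $l\ge p+2$.

### Notation and spline approximation

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line. Write $\mathbb P_n$ for the sample average.

We regard a pair $h=(b,g)$, consisting of a vector in $\mathbb R^K$ and a function on $[\tau_0,\tau_1]$, as the $\mathbb R^{K+1}$-valued function $h(t)=(b,g(t))$. This applies in particular to $\theta=(\beta,\Lambda)$. With $|\cdot|$ the Euclidean norm, set

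$$
\|h\|_j=\sup_{Q_j}|h|,\qquad \|h\|_\infty=\max_j\|h\|_j,\qquad |h|_x^2=|h(u)|^2+|h(v)|^2 .
$$

The space $\mathcal H_n=\mathbb R^K\times\mathcal S_n$ has dimension $d\le Cq$. Let $\mu$ be the sum of the laws of $U$ and $V$, so that $E|h|_X^2=\int|h|^2d\mu$. Put

$$
\pi_j=\mu(Q_j),\qquad N=\sum_{j=1}^q 1/\pi_j .
$$

The function $f_\theta$ in (1) is a density with respect to the law of $(U,V,Z)$ times counting measure on the three censoring outcomes. Unmarked integrals refer to this measure, and $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

The three outcome probabilities at $\theta_0$ are bounded away from zero, by C1–C3. Hence there is $\epsilon_0>0$ with the following property. For $\|\theta-\theta_0\|_\infty\le2\epsilon_0$, we have $f_\theta\ge c$, and $\log f_\theta(x)$ is a function of $(\beta,\Lambda(u),\Lambda(v))$ whose first three derivatives are uniformly bounded.

We use Jackson's theorem (de Boor, 2001, Chapter XII): if $g$ has $k\le l-1$ continuous derivatives, then some member of $\mathcal S_n$ is uniformly within $Cq^{-k}\omega(g^{(k)};1/q)$ of $g$, where $\omega$ is the modulus of continuity. We also use the following consequence of rescaling and the equivalence of norms in finite dimension: every polynomial $g$ of degree less than $l$ satisfies

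$$
\sup_{Q_j}|g'|\le Cq\sup_{Q_j}|g|.
\tag{5}
$$

### Proof of Theorem 1

**Step 1: moving the truth into the sieve.** Apply Jackson's theorem to $\Lambda_0$ with $k=p+1$. By (4), it gives $\theta_n=(\beta_0,\Lambda_n)\in\mathcal H_n$ with

$$
\|\theta_n-\theta_0\|_\infty\le Cq^{-(p+r+1)}=o(n^{-1/2}).
$$

By (3), $\Lambda_n\in\mathcal F_n$. Write $f_n=f_{\theta_n}$. Since $f_{\theta_0}\ge c$, we have $H(f_n,f_{\theta_0})=o(n^{-1/2})$. The total variation distance between the two laws of the whole sample is at most $\sqrt n\,H(f_n,f_{\theta_0})\to0$.

It therefore suffices to prove the theorem for a sample from $f_n$. All probabilities and expectations below, including those in the lemmas, refer to this law.

**Step 2: orthonormal scores.** Let $\dot\ell h$ and $\ddot\ell(h,h')$ be the first and second derivatives of $\log f_\theta$ at $\theta_n$ in directions $h,h'\in\mathcal H_n$. They are bounded by $C|h|_x$ and $C|h|_x|h'|_x$. Differentiating the identity that the three outcome probabilities sum to one gives

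$$
E\,\dot\ell h=0,\qquad \langle h,h'\rangle:=E(\dot\ell h\;\dot\ell h')=-E\,\ddot\ell(h,h').
$$

Write $\|h\|^2=\langle h,h\rangle$. Lemma 1 shows that, for $h\in\mathcal H_n$,

$$
\pi_j\|h\|_j^2\le C\int_{Q_j}|h|^2d\mu,\qquad \int|h|^2d\mu\le C\|h\|^2.
\tag{6}
$$

It also shows that $N\le Cq^2\log q$. Since $\nu<1/4$,

$$
N/\sqrt n\to0,\qquad q\sqrt{N/n}\to0.
\tag{7}
$$

By (6), $\langle\cdot,\cdot\rangle$ is an inner product. Choose an orthonormal basis $e_1,\dots,e_d$ of $\mathcal H_n$ such that $e_{K+1},\dots,e_d$ span $\{0\}\times\mathcal S_n$. The variables

$$
W_k=\sqrt n\,\mathbb P_n\dot\ell e_k
$$

are uncorrelated, with mean zero and variance one.

Let $\mathcal K$ be either $\{1,\dots,d\}$ or $\{K+1,\dots,d\}$, and let $\mathcal V$ be the span of $\{e_k:k\in\mathcal K\}$. We shall prove that

$$
2\sup_{h\in\mathcal V:\ \theta_n+h\in\mathcal B\times\mathcal F_n}\log\frac{L(\theta_n+h)}{L(\theta_n)}
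=\sum_{k\in\mathcal K}W_k^2+o_P(1).
\tag{8}
$$

The two choices of $\mathcal K$ correspond to the two suprema in (2). Define $\tilde h=n^{-1/2}\sum_{k\in\mathcal K}W_ke_k$. Then $\mathbb P_n\dot\ell h=\langle\tilde h,h\rangle$ for $h\in\mathcal V$, and

$$
n\|\tilde h\|^2=\sum_{k\in\mathcal K}W_k^2=O_P(q).
$$

**Step 3: two second-moment bounds.** By (6), each of the $K+1$ coordinates of $h(t)$, for $t\in Q_j$, is a linear functional of $h$ with squared norm at most $C/\pi_j$. Parseval's identity gives

$$
\kappa(t):=\sum_{k=1}^d|e_k(t)|^2\le C/\pi_j\qquad(t\in Q_j).
\tag{9}
$$

Since $E|\tilde h(t)|^2\le\kappa(t)/n$, another use of (6) yields

$$
E\|\tilde h\|_\infty^2\le\sum_jE\|\tilde h\|_j^2
\le\sum_j\frac{C}{n\pi_j}\int_{Q_j}\kappa\,d\mu\le\frac{CN}n.
\tag{10}
$$

Next let $B(h,h')$ be either $\ddot\ell(h,h')$ or $h(u)^\top h'(u)+h(v)^\top h'(v)$. In both cases $|B(h,h')|\le C|h|_x|h'|_x$. Bounding an operator norm by the Frobenius norm, we get

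$$
E\sup_{\|h\|=1}|(\mathbb P_n-E)B(h,h)|^2
\le\frac1n\sum_{k,k'}E\,B(e_k,e_{k'})^2
\le\frac Cn\int\kappa^2d\mu\le\frac{CN}n.
$$

Thus there is a random variable $D=O_P(\sqrt{N/n})$ such that, for all $h\in\mathcal H_n$,

$$
\bigl|\mathbb P_n\ddot\ell(h,h)+\|h\|^2\bigr|\le D\|h\|^2,\qquad
\mathbb P_n|h|_X^2\le(C+D)\|h\|^2.
\tag{11}
$$

**Step 4: completing the square.** For $h\in\mathcal V$ with $\|h\|_\infty\le\epsilon_0$, Taylor's formula and (11) give

$$
\frac2n\log\frac{L(\theta_n+h)}{L(\theta_n)}=\|\tilde h\|^2-\|h-\tilde h\|^2+R(h),
\tag{12}
$$

where

$$
|R(h)|\le\rho(h):=D\|h\|^2+C\,\mathbb P_n|h|_X^3 .
$$

On the event $D\le1$, whose probability tends to one, (11) shows that

$$
\rho(h)\le(D+C\|h\|_\infty)\|h\|^2\qquad\text{for all }h\in\mathcal H_n.
\tag{13}
$$

In particular, (7) and (10) give $n\rho(\tilde h)=O_P(q\sqrt{N/n})=o_P(1)$.

For the lower bound in (8), note that $\|\theta_n+\tilde h-\theta_0\|_\infty=o_P(1/q)$ by (7) and (10). By (3), $\theta_n+\tilde h\in\mathcal B\times\mathcal F_n$ with probability tending to one. Taking $h=\tilde h$ in (12) shows that the left side of (8) is then at least $n\|\tilde h\|^2-n\rho(\tilde h)$.

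For the upper bound, only those $h$ with $L(\theta_n+h)\ge L(\theta_n)$ matter. By Lemma 2, $\|h\|_\infty=o_P(1)$ uniformly over them, and so $\|h-\tilde h\|_\infty=o_P(1)$ uniformly as well. Apply the inequality $(a+b)^k\le4(a^k+b^k)$ for $a,b\ge0$ and $k=2,3$, and then (13). With probability tending to one, all these $h$ satisfy

$$
\rho(h)\le4\rho(\tilde h)+4\rho(h-\tilde h)\le4\rho(\tilde h)+\|h-\tilde h\|^2 .
$$

By (12), the left side of (8) is then at most $n\|\tilde h\|^2+4n\rho(\tilde h)$. This proves (8).

**Step 5: the limit.** Subtracting the two instances of (8) gives

$$
lr(\beta_0)=W_1^2+\dots+W_K^2+o_P(1).
$$

The vector $(W_1,\dots,W_K)$ is $n^{-1/2}$ times a sum of $n$ independent, identically distributed vectors with mean zero and identity covariance. By (9) and (7), these vectors are bounded by $C\sqrt N=o(\sqrt n)$. Lindeberg's theorem shows that $(W_1,\dots,W_K)$ is asymptotically standard normal, and the theorem follows. $\square$

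### Lemma 1 and its proof

**Lemma 1.** *Under the assumptions of Theorem 1, $N\le Cq^2\log q$, and the following hold.*

*(a) For every $h\in\mathcal H_n$ and every $j$, we have $|h|\ge\|h\|_j/2$ on a subinterval of $Q_j$ of $\mu$-measure at least $c\pi_j$.*

*(b) For every $\theta=(\beta,\Lambda)$ with $\Lambda$ nonnegative and nondecreasing,*

$$
H^2(f_\theta,f_n)\ge c\int\min\{1,|\theta-\theta_n|^2\}\,d\mu .
$$

*Consequently (6) holds.*

*Proof.* Let $\bar\tau=(\tau_0+\tau_1)/2$ and $a=(\tau_1-\tau_0)/2-\eta\ge0$. By C2, the density of $\mu$ is comparable to $(\tau_1-\eta-t)_++(t-\tau_0-\eta)_+$, and hence to $a+|t-\bar\tau|$. An interval $J\subset[\tau_0,\tau_1]$ of length $|J|$ therefore has

$$
\mu(J)\asymp|J|\,\{a+\operatorname{dist}(J,\bar\tau)+|J|\}.
\tag{14}
$$

A cell $k$ places from one containing $\bar\tau$ thus has measure at least $c(k+1)/q^2$. Summing reciprocals gives $N\le Cq^2\log q$.

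By (5), $|h|$ stays above $\|h\|_j/2$ on an interval $J\subset Q_j$ of length at least $c/q$. By (14), $\mu(J)\ge c\pi_j$. This proves (a).

For (b), keep only the first and third censoring outcomes in $H^2$. Since $(U,V)$ is independent of $Z$,

$$
4H^2(f_\theta,f_n)\ge\int E\{S_\theta(t\mid Z)-S_{\theta_n}(t\mid Z)\}^2\,d\mu(t).
$$

Fix $t$. By continuity we may suppose $\Lambda(t)>0$. Put

$$
y=\log\{\Lambda(t)/\Lambda_n(t)\},\qquad b=\beta-\beta_0,\qquad \xi=y+b^\top Z,\qquad \sigma^2=y^2+|b|^2 .
$$

The two survival probabilities are the values of the decreasing function $w\mapsto\exp(-e^w)$ at $w_0+\xi$ and at $w_0$, where $w_0=\log\Lambda_n(t)+\beta_0^\top Z$ is bounded. They therefore differ by at least $c\min(1,|\xi|)$. By C3, $\xi^2\le C\sigma^2$, and by C4, $E\xi^2\ge c\sigma^2$. Hence

$$
E\min(1,\xi^2)\ge\frac{E\xi^2}{\max(1,C\sigma^2)}\ge c\min(1,\sigma^2)\ge c\min\{1,|\theta(t)-\theta_n(t)|^2\}.
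$$

The last step holds because $\Lambda_n$ is bounded. This proves (b).

The first inequality in (6) follows from (a). For the second, apply (b) to $\theta_n+sh$, which is admissible for small $s$ by (3). Divide by $s^2$ and let $s\to0$; the left side tends to $\|h\|^2/4$. $\square$

### Lemma 2 and its proof

**Lemma 2.** *Under the assumptions of Theorem 1, with probability tending to one, every $\theta\in\mathcal B\times\mathcal F_n$ with $L(\theta)\ge L(\theta_n)$ satisfies $\|\theta-\theta_n\|_\infty^2\le CN/\sqrt n$. This bound tends to zero.*

*Proof.* Put $m=\lfloor\sqrt n\rfloor$. Let $\Theta$ consist of all $(\beta,\Lambda)$ with $|\beta-\beta_0|\le1$ and $\Lambda$ nonnegative and nondecreasing, not necessarily a spline. We first find a constant $A$ such that, with probability tending to one,

$$
\theta\in\Theta,\quad L(\theta)\ge L(\theta_n)\quad\Longrightarrow\quad H^2(f_\theta,f_n)\le A/m .
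\tag{15}
$$

Let $G=\Lambda/(1+\Lambda)$. On $\Theta$, the density $f_\theta(x)$ is a uniformly Lipschitz function of $(\beta,G(u),G(v))$. Take equally spaced points $\tau_0=t_0<\dots<t_m=\tau_1$. Sort the members of $\Theta$ into classes according to the integer parts of the coordinates of $m\beta$ and the integers $k_i=\lfloor mG(t_i)\rfloor$. Since $0\le k_0\le\dots\le k_m<m$, there are at most $(2m+2)^K4^m\le e^{Cm}$ classes.

For a given class, let $\gamma=(k_i-k_{i-1}+1)/m$ between $t_{i-1}$ and $t_i$. Then $\int\gamma\,d\mu\le C/m$, and any two densities in the class differ by at most $C\{\gamma(u)+\gamma(v)\}$.

Suppose the class has a member $\theta$ with $H^2(f_\theta,f_n)>A/m$. The function $\bar f=f_\theta+C\{\gamma(u)+\gamma(v)\}$ dominates every density in the class, and $H^2(\bar f,f_\theta)\le\int(\bar f-f_\theta)\le C/m$. The triangle inequality gives $H^2(\bar f,f_n)\ge(A/2-C)/m$. Hence

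$$
E\sqrt{\bar f/f_n}=\tfrac12\Bigl\{1+\int\bar f-H^2(\bar f,f_n)\Bigr\}\le1-\frac{A/4-C}{m}.
$$

Take $A$ large and apply Markov's inequality to $\prod_i\sqrt{\bar f(X_i)/f_n(X_i)}$. Since $n\ge m^2$, the probability that any member of this class has likelihood at least $L(\theta_n)$ is at most $e^{-(A/4-C)m}$. Summing over the classes proves (15).

Next we exclude $|\beta-\beta_0|>1$. Put $w=\log\Lambda(u)+\beta^\top z$ and $w'=\log\Lambda(v)+\beta^\top z$. With $\psi(y)=\log(1-e^{-e^y})$, the logarithms of the three outcome probabilities are

$$
\psi(w),\qquad \psi\{\log(e^{w'}-e^w)\}-e^w,\qquad -e^{w'}.
$$

All three are concave in $(w,w')$. Indeed, $\psi'(y)=e^y/(e^{e^y}-1)$ is positive and decreasing, and $\log(e^{w'}-e^w)=w'+\log(1-e^{w-w'})$ is concave. For $0<s<1$, the parameter

$$
\theta^{(s)}=\bigl(s\beta+(1-s)\beta_0,\ \Lambda^s\Lambda_n^{1-s}\bigr)
$$

therefore satisfies $L(\theta^{(s)})\ge L(\theta)^sL(\theta_n)^{1-s}$. By continuity, this remains true when $\Lambda$ has zeros.

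If $L(\theta)\ge L(\theta_n)$ and $|\beta-\beta_0|>1$, take $s=1/|\beta-\beta_0|$. Then $\theta^{(s)}\in\Theta$ and $L(\theta^{(s)})\ge L(\theta_n)$. Its regression coefficient is at distance one from $\beta_0$, so Lemma 1(b) gives $H^2(f_{\theta^{(s)}},f_n)\ge c$. This contradicts (15) for large $n$.

Thus, on the event (15), every $\theta\in\mathcal B\times\mathcal F_n$ with $L(\theta)\ge L(\theta_n)$ lies in $\Theta$. Since $\theta-\theta_n\in\mathcal H_n$, parts (a) and (b) of Lemma 1 give, for each $j$,

$$
\min\{1,\|\theta-\theta_n\|_j^2\}\le\frac{C}{m\pi_j}\le\frac{CN}{m}.
$$

The right side tends to zero by (7), which proves the lemma. $\square$

### Lemma 3 and its proof

**Lemma 3.** *Under C1, with $l\ge2$ and $q\to\infty$, the three classes in Section 2 satisfy (3).*

*Proof.* Let $\Lambda\in\mathcal S_n$ be uniformly within $\epsilon/q$ of $\Lambda_0$. On each cell, it differs from a tangent line of $\Lambda_0$ by at most $\{\epsilon+o(1)\}/q$. By (5) and the uniform continuity of $\lambda_0$,

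$$
\sup|\Lambda'-\lambda_0|\le C\epsilon+o(1).
$$

Also $0<\Lambda_0(\tau_0)\le M\tau_0/2$. For small $\epsilon$ and large $n$, it follows that $0<\Lambda'<M$ and $0<\Lambda(\tau_0)<M\tau_0$. This settles the first class and the bounds defining the third.

The I-spline coefficients of $\Lambda$ are $\Lambda(\tau_0)$ and positive multiples of the B-spline coefficients of $\Lambda'$. A B-spline coefficient of any spline is bounded in absolute value by $C$ times the supremum of the absolute value of that spline on the support of the corresponding B-spline (de Boor, 2001, Chapter XI). Apply this to $\Lambda'-\lambda_0(t)$, with $t$ a fixed point of that support. Since B-splines sum to one, the coefficient of $\Lambda'$ is at least $\lambda_0(t)-C\epsilon-o(1)$, which is positive for small $\epsilon$ and large $n$. $\square$
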